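# A Harmonic Law for the Update Rates of Matrix-Free Hierarchical Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, how often each stage of the prediction horizon must be updated to stabilize a plant around a nominal trajectory. The linearization is time varying and bounded, and it satisfies a uniform constraint qualification with constant κ. Controllers are deterministic and access it only through adjoint and forward sweeps, each charged by its horizon. In the worst case over plants of all dimensions, order κ/s sweeps per sample must reach stage s, for every s up to order κ. An explicit multirate update shows that these rates suffice. The least work per sample with r horizon lengths is therefore of order κ^{1+1/r} min{r, ln κ} for large κ. This is κ² for a single horizon and κ ln κ for a full hierarchy. For smooth nonlinear plants with inactive inequality constraints, the update yields local input-to-state stability with gains polynomial in κ.

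## 1. Introduction

Model predictive control (MPC) generates a feedback from finite horizon optimal control problems. If these cannot be solved within one sampling period, a nominal solution is prepared in advance and corrected once the measurement arrives. Established corrections use sensitivities (Zavala and Biegler, 2009), realtime iterations (Diehl et al., 2005), or a hierarchy of frequent cheap and rare expensive steps (Bock et al., 2007).

Pannek, Michael and Gerdts (2013) treat all three as instances of an abstract update. They derive practical stability without terminal conditions from the relaxed Lyapunov inequality of Grüne and Rantzer (2008). The hierarchical variant performs best in their simulations, but their theory does not account for effort. It leaves open how much updating is needed, what a hierarchy can save, and how many levels it should have.

Later analyses of the coupled plant and optimizer give sufficient iteration numbers or sampling rates for one fixed horizon, see Graichen and Kugi (2010), Zanelli et al. (2021) and, for first order methods, Liao-McPherson et al. (2022). Unequal treatment of the stages is also known. Closest to our work are the mixed-level iterations of Frasch et al. (2012), which spend more effort on the front of the horizon. Ferranti et al. (2016) update randomly selected stages, Shin and Zavala (2023) coarsen distant ones, and Zhang and Jaillet (2025) analyze multirate primal-dual iterations for static problems. To our knowledge, neither necessary rates along the horizon nor a separation between hierarchical and single level schemes has been proved.

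In this work, we answer the three questions for matrix-free updates, that is, updates which use only products with the stage Jacobians and their transposes. Levels differ in horizon and rate, whereas those of Bock et al. (2007) differ in the derivatives they refresh. Let 1/κ bound the smallest singular value of the linearized dynamic constraints from below, and let ν(s) be the number of sweeps per sample which reach stage s. We prove that, up to constants,

$$\nu(s)\gtrsim \kappa/s\qquad\text{for all } 1\le s\lesssim\kappa$$

is necessary and sufficient for deterministic controllers to stabilize all such linear plants with bounded Jacobians, uniformly in the dimension.

In particular, a single level scheme needs order κ sweeps over a horizon of order κ. A hierarchy needs only the work of order ln κ such sweeps. The main difficulty lies in sufficiency. Distant stages receive a bounded number of iterations per sample, so we cannot rely on the optimizer contracting strongly between two measurements.

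Section 2 introduces the computational model and the update. Section 3 proves stability and feasibility. Section 4 shows that the rates are necessary and derives the optimal work for each number of levels. Section 5 concludes.

## 2. Setup and Preliminaries

We write |·| for the Euclidean norm and ‖·‖ for the induced norm or the ℓ² norm of a sequence. Consider a model with parameter p in a metric space and a nominal trajectory

$$x^\star(n+1)=f(x^\star(n),u^\star(n),p(n)),$$

which is known over the prediction horizon. It may be a set point or a nominal MPC closed loop computed in advance. We count only the effort of the update, which in the first case is the entire controller.

Let $A_n,B_n$ be the Jacobians of f along this trajectory. The deviations from it obey

$$x(n+1)=A_nx(n)+B_nu(n)+w(n),\tag{1}$$

where w collects disturbances and higher order terms. In multiple shooting form, a predicted correction consists of the variables $z_k=(v_k,\xi_{k+1})$ and has the defects

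$$e_k=A_k\xi_k+B_kv_k-\xi_{k+1}.\tag{2}$$

The transpose of the Jacobian J of (2) with respect to z is

$$(J^\top\lambda)_k=\big(B_k^\top\lambda_k,\ A_{k+1}^\top\lambda_{k+1}-\lambda_k\big).$$

**Assumption 1.** There are L ≥ 2 and κ ≥ 1 such that $\|A_n\|,\|B_n\|\le L$ for all n, and

$$\sum_{k\ge k_0}|\lambda_k|^2\le\kappa^2\sum_{k\ge k_0}|(J^\top\lambda)_k|^2\tag{3}$$

for all $k_0\in\mathbb N_0$ and all finitely supported λ. We denote the class of these plants, in all finite dimensions, by 𝒮(L,κ).

**Remark 2.** Inequality (3) is the linear independence constraint qualification, uniform in the horizon. By duality it is equivalent to the following property. For all $k_0\le k_1$ and all w, some control achieves, from $x(k_0)=0$,

$$\sum_{k=k_0}^{k_1}\big(|u(k)|^2+|x(k+1)|^2\big)\le\kappa^2\sum_{k=k_0}^{k_1}|w(k)|^2.\tag{4}$$

It follows from the usual controllability condition for MPC without terminal conditions, cf. Grüne (2009). Indeed, let the infinite horizon value function of (1) for w = 0 and $\ell=|x|^2+|u|^2$ satisfy $V(k,x)\le\gamma|x|^2$. Apply the optimal feedback in the presence of w. Young's inequality gives

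$$V_{k+1}\le\big(1+\tfrac1{2\gamma}\big)(V_k-\ell_k)+3\gamma^2|w(k)|^2\le V_k-\tfrac12\ell_k+3\gamma^2|w(k)|^2$$

along the solution. Hence (4) holds with $\kappa=\sqrt6\,\gamma$.

Next, we specify the operations available to a controller.

**Definition 3.** A *sweep* of horizon s at instant n concerns the stages n ≤ k < n+s and costs s. It consists of two passes:

- an adjoint pass, which applies each $A_k^\top$ and $B_k^\top$ to at most one vector;
- a subsequent forward pass, which does the same for $A_k$ and $B_k$.

Within a pass the order is free, and each vector may depend on all earlier results.

A *controller* is a deterministic algorithm which knows L, κ and the dimensions. At instant n it measures x(n), performs sweeps and outputs u(n). It has no other access to the matrices. Its memory and remaining computations are unrestricted.

A gradient evaluation in single or multiple shooting takes at most two sweeps. Plant specific gains, factorizations and terminal costs are not supplied. As in Pannek et al. (2013), the delay between measurement and actuation is neglected.

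**Definition 4.** A *budget* is a nonincreasing, finitely supported function ν: ℕ → [0,∞). Its *work* is $W(\nu)=\sum_s\nu(s)$.

A controller *keeps* ν if, for all n and s, it performs at most $(n+n_0)\nu(s)$ sweeps of horizon at least s during the first n instants. Here $n_0\ge0$ is a start-up allowance independent of the plant.

The controller is *uniformly stabilizing* if there is Γ < ∞ such that $\sup_n|x(n)|\le\Gamma|x(0)|$ for w = 0 and all plants in 𝒮(L,κ).

Thus W(ν) bounds the long run cost per sample. The stability notion is deliberately weak, since it is used in the lower bound.

We now construct the update. Fix Q ≥ 2 and set $M=\lceil Q^2\kappa\rceil$ and N = 3M. During instant n, an internal clock t runs through [n,n+1]. For k ≥ n put

$$a_k(t)=k+2-t,\qquad s_k=\min\{a_k,M\},\qquad h_k=1/m_{k-n},$$

where $m_i$ is the smallest power of two not below $QM/\min\{i+1,M\}$. Then

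$$\frac{s_k}{4QM}\le h_k\le\frac{s_k}{QM}\le\frac1Q,\qquad 1\le s_k\le s_{k+1}\le2s_k,\tag{5}$$

and $s_k$ varies by at most a factor of two within one instant.

For all k ≥ n, a multiplier $\lambda_k$ is formed from the defect (2) by

$$\eta_k=s_k^{-4}e_k,\qquad g_k=\eta_k-y_k,\qquad \dot y_k=\frac Q{s_k}g_k,\qquad \lambda_k=\eta_k+g_k+h_ks_k^{-4}\dot e_k.\tag{6}$$

The stages n ≤ k ≤ n+N−2 are called *active*. They carry a momentum $\pi_k$ and move according to

$$F_k=-(J^\top\lambda)_k,\qquad\dot\pi_k=F_k-\frac Q{s_k}\pi_k,\qquad\dot z_k=M^2s_k^2\,q_k.\tag{7}$$

The direction $q_k$ is piecewise constant. It is refreshed at the times $t_0=n,\,n+h_k,\dots,n+1-h_k$ by

$$F_k^\circ=-\big(J^\top(\eta+g)\big)_k(t_0),\qquad q_k=\pi_k(t_0)+2h_kF_k^\circ.\tag{8}$$

For stages which are not yet active, $z_k,\pi_k,q_k,F_k$ and $F_k^\circ$ are zero.

**Algorithm 1 (Harmonic update).** Start with n = 0 and all variables equal to zero.

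1. Measure x(n), put $d_n=x(n)-\xi_n(n)$, and let $\dot\xi_n=d_n$ on [n,n+1].
2. Advance (6)–(8) from t = n to t = n+1.
3. Apply $u(n)=v_n(n+1)$. Discard stage n except for $\xi_{n+1}$, increase n and go to step 1.

This is a momentum method in the spirit of Polyak (1964) for the weighted defects. Its prediction step (8) resembles that of Chen and Teboulle (1994), and step 1 is a gradual form of the initial value embedding of Diehl et al. (2005). The last two terms of $\lambda_k$ damp oscillations of the defect. Since $\xi_n(n+1)=x(n)$, we have

$$d_0=x(0),\qquad d_{n+1}=e_n(n+1)+w(n).\tag{9}$$

Although the clock is continuous, the algorithm consists of finitely many operations.

**Proposition 5.** Each instant of Algorithm 1 can be executed exactly by sweeps of horizon at most 3M, of which at most 6QM/s have horizon at least s.

**Proof:** By (7),

$$\pi_k=-\big(B_k^\top\sigma_k,\ A_{k+1}^\top\sigma_k'-\sigma_k\big),$$

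where $\dot\sigma_k=\lambda_k-Q\sigma_k/s_k$ and $\dot\sigma_k'=\lambda_{k+1}-Q\sigma_k'/s_k$ start from zero upon activation. Hence (8) requires one product with each of $B_k^\top$ and $A_{k+1}^\top$.

We then multiply the two components of $q_k$ by $B_k$ and $A_{k+1}$. In the first sweep we also compute $A_nd_n$. After this, every $\dot e_k$ is a known scalar combination of stored vectors. The remaining equations are linear with scalar coefficients that do not depend on the matrices. They are advanced by a bounded number of vector additions and scalings per refresh.

The $m_i$ are nonincreasing powers of two. The stages refreshed at one time therefore form a segment n,…,n+i, which is served by one sweep of horizon i+2 ≤ 3M. For s ≤ 3M, the number of sweeps of horizon at least s is $m_{\max\{s-2,0\}}\le6QM/s$. ∎

## 3. Stability and Feasibility

The weight $s_k^{-4}$ grows as stage k approaches the present, and this feeds energy into the iteration. We first derive an energy balance. Then we use (3) to show that the dissipation outweighs this supply.

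Unless stated otherwise, C denotes constants which depend only on L. In particular, they do not depend on Q. Fix T ∈ ℕ, write $\iint$ for $\int_0^T\sum_{k\ge\lfloor t\rfloor}(\cdot)\,dt$, and omit the index k where possible. Define

$$D=\iint\big(hs^{-4}|\dot e|^2+Qs^3|g|^2+QM^2s|\pi|^2\big),\qquad D^\circ=\iint M^2s^2h|F^\circ|^2,$$

$$G=\iint \mathbf 1_{\{a<M\}}s^3|\eta|^2,\qquad Z=\sum_{n=0}^{T-1}|e_n(n+1)|^2,\qquad\Omega=|x(0)|^2+\sum_{n=0}^{T-2}|w(n)|^2.$$

All of these quantities are finite.

**Proposition 6.** Under Assumption 1, the closed loop of (1) and Algorithm 1 satisfies

$$2D+D^\circ+\tfrac12Z\le\tfrac12\Omega+C(G+D/Q),\tag{10}$$

$$\iint M^2s|q|^2\le C(D+D^\circ+G).\tag{11}$$

**Proof:** *Step 1: energy balance.* Let

$$E=\sum_{k\ge n}\big(s^4|\eta|^2+s^4|g|^2+M^2s^2|\pi|^2\big)$$

and $\beta=-\dot s/s=\mathbf 1_{\{a<M\}}/s$. From $\dot\eta=s^{-4}\dot e+4\beta\eta$ and $\dot g=\dot\eta-Qg/s$ we obtain, almost everywhere,

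$$\begin{aligned}
\tfrac d{dt}\,s^4|\eta|^2&=2\langle\eta,\dot e\rangle+4\beta s^4|\eta|^2,\\
\tfrac d{dt}\,s^4|g|^2&=2\langle g,\dot e\rangle-2Qs^3|g|^2+4\beta s^4\big(2\langle g,\eta\rangle-|g|^2\big),\\
\tfrac d{dt}\,M^2s^2|\pi|^2&\le2M^2s^2\langle\pi,F\rangle-2QM^2s|\pi|^2.
\end{aligned}$$

Here $2\langle g,\eta\rangle-|g|^2\le|\eta|^2$ and $\eta+g=\lambda-hs^{-4}\dot e$. Moreover, (2) and (7) give

$$\sum_{k\ge n}\langle\lambda,\dot e\rangle=\langle\lambda_n,A_nd_n\rangle-\sum_{k\ge n}M^2s^2\langle q,F\rangle.$$

We have E(0) = 0 and E ≥ 0. Discarding stage n lowers E by at least $|e_n(n+1)|^2$, because $s_n(n+1)=1$. Integration therefore yields

$$Z+2D\le8G+2\sum_{n<T}\int_n^{n+1}\langle\lambda_n,A_nd_n\rangle\,dt+2\iint M^2s^2\langle\pi-q,F\rangle.\tag{12}$$

*Step 2: the measurement term.* We use $2\langle\lambda_n,A_nd_n\rangle\le\frac14|d_n|^2+4L^2|\lambda_n|^2$. By (9), the first parts add up to at most (Z+Ω)/2. By (5), (6) and $a_n\le2<M$, the second parts add up to at most C(G+D/Q).

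*Step 3: the effect of holding q.* Consider an interval $I=[t_0,t_0+h_k)$ between two refreshes of stage k. Put

$$\tilde F=F-F^\circ,\qquad R(t)=\int_{t_0}^t(\tilde F-Q\pi/s),\qquad b(t)=2h-(t-t_0)\in[h,2h].$$

Then $\pi-q=R-bF^\circ$, and Young's inequality gives

$$\langle\pi-q,F\rangle\le-\tfrac h2|F^\circ|^2+C\big(h|\tilde F|^2+|R|^2/h\big).\tag{13}$$

We claim that

$$\iint M^2s^2\big(h|\tilde F|^2+|R|^2/h\big)\le CQ^{-2}(D+G).\tag{14}$$

The vector $\tilde F_k$ is a bounded linear function of $\lambda_j(t)-(\eta_j+g_j)(t_0)$ for j ∈ {k,k+1}. Furthermore,

$$\dot\eta+\dot g=2s^{-4}\dot e+8\beta\eta-Qg/s.$$

By (5), s and h are comparable on I for both values of j. The Cauchy–Schwarz inequality thus shows

$$\int_I|\tilde F_k|^2\le Ch^2\sum_{j=k}^{k+1}\int_I\big(s^{-8}|\dot e_j|^2+\beta_j^2|\eta_j|^2+Q^2s^{-2}|g_j|^2\big).$$

We multiply by $M^2s^2h$ and use $M^2s^2h^3\le Q^{-2}s^4h$, h ≤ 1 and Qh ≤ s. This gives

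$$\int_IM^2s^2h|\tilde F_k|^2\le\frac C{Q^2}\sum_{j=k}^{k+1}\int_I\big(hs^{-4}|\dot e_j|^2+\mathbf 1_{\{a_j<M\}}s^3|\eta_j|^2+Qs^3|g_j|^2\big).$$

For R we have

$$\int_I|R|^2/h\le2h\int_I\big(|\tilde F|^2+Q^2s^{-2}|\pi|^2\big).$$

After multiplication by $M^2s^2$, the first part has just been estimated. The second is handled by $M^2hQ^2\le M^{-1}\cdot QM^2s$ and M ≥ Q². Summation over all k and I proves (14).

By (13) and (14), the last term of (12) is at most $-D^\circ+CQ^{-2}(D+G)$. Together with Step 2, this proves (10). Finally, (11) follows from $q=\pi-R+bF^\circ$, from h ≤ 1 ≤ s and from (14). ∎

It remains to bound G, which contains the slowly varying part of the defects. This part is not damped directly. We recover it by averaging in time, a device known from hypocoercivity, cf. Albritton et al. (2024). Here, each distance from the present needs its own averaging window.

**Proposition 7.** Under Assumption 1 we have G ≤ CD/Q.

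**Proof:** Extend all signals by zero to negative times. Fix a noninteger t ∈ (0,T) and a scale S ∈ {1,2,4,…} with S < M. Put τ = S/Q and I = [t−τ,t], and let av denote the mean over I. Let φ be the symmetric tent function on I with integral one, so that φ ≤ 2/τ and |φ′| ≤ 4/τ². Define $\bar\lambda_k=\int\varphi\lambda_k$ for k ≥ ⌊t⌋.

*Step 1: averaged multipliers.* Suppose $S\le a_k(t)<2M$. For nonnegative t′ ∈ I we have

$$0\le k-\lfloor t'\rfloor<a_k(t)-1+\tau\le N-2,$$

so stage k is active at t′. Moreover, $Q/s_k\le1/\tau$ on I. Integrating (7) by parts gives

$$|(J^\top\bar\lambda)_k|=\Big|\int(\varphi'-Q\varphi/s_k)\,\pi_k\Big|\le\frac6\tau\,\mathrm{av}|\pi_k|.$$

Let $\chi_k=\min\{1,\max\{0,2-a_k(t)/M\}\}$. Then

$$(J^\top(\chi\bar\lambda))_k=\chi_k(J^\top\bar\lambda)_k+\big(0,\ (\chi_{k+1}-\chi_k)A_{k+1}^\top\bar\lambda_{k+1}\big).$$

The difference $\chi_{k+1}-\chi_k$ has modulus at most 1/M and vanishes unless $a_{k+1}(t)>M$. We apply (3) to $\chi\bar\lambda$, with $k_0$ the first index satisfying $a_k(t)\ge S$. Since κ ≤ M/Q², this yields

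$$\sum_{S\le a_k(t)<M}|\bar\lambda_k|^2\le\frac{CM^2}{Q^2S^2}\sum_{a_k(t)\ge S}\mathrm{av}|\pi_k|^2+\frac C{Q^4}\sum_{a_k(t)>M}\mathrm{av}|\lambda_k|^2.\tag{15}$$

*Step 2: from averages to values.* Suppose $S\le a_k(t)<\min\{2S,M\}$. Then $S\le s_k\le3S$ on I, and (6) gives $|y_k(t)-\int\varphi y_k|\le\mathrm{av}|g_k|$. Since η = y+g and $\lambda=y+2g+hs^{-4}\dot e$, it follows that

$$|\eta_k(t)|^2\le C\Big(|\bar\lambda_k|^2+|g_k(t)|^2+\mathrm{av}\big(|g_k|^2+h_k^2s_k^{-8}|\dot e_k|^2\big)\Big).\tag{16}$$

*Step 3: summation over scales.* Multiply (16) by $s_k(t)^3\le8S^3$, sum over the stages of Step 2 and insert (15). Then sum over S and integrate over t.

For nonnegative functions vanishing at negative times, Fubini's theorem gives $\int_0^T\mathrm{av}(\cdot)\,dt\le\int_0^T(\cdot)\,dt$. The conditions $a_k\ge S$ and $a_k>M$ persist backward in time. Each value of $s_k$ lies in at most two of the intervals [S,3S]. Finally, the dyadic sums satisfy $\sum_{S\le s}S\le2s$ and $\sum_{S<M}S^3\le2M^3$. We arrive at

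$$G\le C\iint\big(s^3|g|^2+h^2s^{-5}|\dot e|^2\big)+\frac C{Q^2}\iint M^2s|\pi|^2+\frac{C}{Q^4}\iint\mathbf 1_{\{a>M\}}M^3|\lambda|^2.$$

By (5), the first two terms are at most CD/Q.

*Step 4: the end of the horizon.* The variables of stage k vanish before time max{0,k−N+1}. From then on, $a_k>M$ holds for a time of at most 3M. During this period $s_k=M$, and $y_k$ is the integral of $Qg_k/M$ with zero initial value. Hence $\int|y_k|^2\le9Q^2\int|g_k|^2$ over this period. Using $\lambda=y+2g+hs^{-4}\dot e$ once more, we obtain

$$\iint\mathbf 1_{\{a>M\}}M^3|\lambda|^2\le CQD.$$

So the third term is at most CD/Q³. ∎

Combining both propositions shows that harmonic rates suffice.

**Theorem 8.** For each L ≥ 2 there is $C_1\ge1$ such that the following holds for all κ ≥ 1. Put $\theta=1+1/(2\kappa)$ and $\Gamma=C_1\kappa^3$. There is a controller which keeps, with $n_0=0$, the budget

$$\nu(s)=C_1\kappa/s\quad\text{for }s\le C_1\kappa,\qquad\nu(s)=0\quad\text{otherwise},$$

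and which achieves

$$\sum_{j=0}^n\theta^{2j}\big(|x(j)|^2+|u(j)|^2\big)\le\Gamma^2\Big(|x(0)|^2+\sum_{j=0}^{n-1}\theta^{2j}|w(j)|^2\Big)\tag{17}$$

for all plants in 𝒮(L,κ), all x(0), all w and all n. In particular, it is uniformly stabilizing.

**Proof:** Insert Proposition 7 into (10) and choose Q large, depending only on L. Then $D+D^\circ+G+Z\le C\Omega$.

Each stage is active for a time of at most 3M. Hence (7) and the Cauchy–Schwarz inequality give

$$|z_k(k+1)|^2\le3M^6\int_0^{k+1}M^2s_k|q_k|^2\,dt.$$

By (11), $\sum_{k<T}|z_k(k+1)|^2\le CM^6\Omega$. Since $u(k)=v_k(k+1)$ and $x(k+1)=\xi_{k+1}(k+1)+e_k(k+1)+w(k)$, we conclude

$$\sum_{j<T}\big(|x(j)|^2+|u(j)|^2\big)\le CM^6\Omega.\tag{18}$$

To obtain the exponential weights, consider the plant $(\theta A_n,\theta B_n)$. Its transposed Jacobian maps λ to $\theta J^\top\lambda+(\theta-1)(0,\lambda)$. By (3) and the triangle inequality, this plant belongs to 𝒮(2L,2κ).

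We run Algorithm 1 for this plant and class, with state $\theta^nx(n)$, control $\theta^nu(n)$ and disturbance $\theta^{n+1}w(n)$. Then (18) with T = n+1 becomes (17). The budget follows from Proposition 5. ∎

We now return to the nonlinear plant

$$\bar x(n+1)=f(\bar x(n),\bar u(n),\bar p(n))+\delta_f(n).$$

The controller receives $x(n)=\bar x(n)+\delta_x(n)-x^\star(n)$, where $\delta_x$ is a measurement error, and $\bar u(n)=u^\star(n)+u(n)$ is applied. We abbreviate

$$\Delta(n)=|\delta_x(n)|+|\delta_x(n+1)|+|\delta_f(n)|+\operatorname{dist}(\bar p(n),p(n)),$$

$$\varepsilon(n)=\big|(\bar x(n)-x^\star(n),\ \bar u(n)-u^\star(n))\big|,\qquad\varepsilon_0=|\bar x(0)-x^\star(0)|.$$

**Theorem 9.** Let Assumption 1 hold. Suppose there are H, ϱ > 0 such that, for all n,

$$|f(x^\star(n)+x,u^\star(n)+u,\bar p)-x^\star(n+1)-A_nx-B_nu|\le H\big(|(x,u)|^2+\operatorname{dist}(\bar p,p(n))\big)$$

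whenever |(x,u)| and $\operatorname{dist}(\bar p,p(n))$ are at most ϱ. If $\varepsilon_0$ and sup Δ are sufficiently small in terms of L, κ, H and ϱ, then the controller of Theorem 8 achieves

$$\varepsilon(n)\le C_2\kappa^3\big(\theta^{-n}\varepsilon_0+\sqrt\kappa\,\sup\Delta\big),\qquad\|\varepsilon\|\le C_2\kappa^3\big(\varepsilon_0+\|\Delta\|\big),\tag{19}$$

where $C_2$ depends only on L and H.

**Proof:** Define w by (1). Put ζ(j) = |(x(j),u(j))|, H′ = L+3H and $\varrho_0=\min\{1,\varrho/2,1/(4H\Gamma)\}$. If $\zeta(j),\Delta(j)\le\varrho_0$, then

$$|w(j)|\le L\Delta(j)+H\big((\zeta(j)+\Delta(j))^2+\Delta(j)\big)\le\frac{\zeta(j)}{2\Gamma}+H'\Delta(j).$$

Suppose this holds for all j < n. We insert it into (17) and absorb the ζ terms on the left, which gives

$$\sum_{j\le n}\theta^{2j}\zeta(j)^2\le8\Gamma^2\Big(|x(0)|^2+H'^2\sum_{j<n}\theta^{2j}\Delta(j)^2\Big).\tag{20}$$

Since $\sum_{j<n}\theta^{2(j-n)}\le\kappa$, it follows that

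$$\zeta(n)\le3\Gamma\big(\theta^{-n}|x(0)|+H'\sqrt\kappa\,\sup\Delta\big).$$

For small data the right side is at most $\varrho_0$. By induction, (20) holds for all n. Multiplying (20) by $\theta^{-2n}$ and summing over n gives

$$\|\zeta\|^2\le8\Gamma^2\big(|x(0)|^2+H'^2\|\Delta\|^2\big).$$

Now (19) follows from ε ≤ ζ+Δ and $|x(0)|\le\varepsilon_0+\Delta(0)$. ∎

**Remark 10.** (i) Suppose the nominal trajectory satisfies the state and control constraints with a uniform margin. Then (19) shows that the closed loop is feasible for small $\varepsilon_0$ and Δ.

(ii) Let the stage cost be the squared distance of (x,u) from a set point. Suppose the nominal closed loop cost is at most $V_0/\alpha$, as a relaxed Lyapunov inequality with initial value $V_0$ and suboptimality degree α guarantees. By (19), the true cost is then at most

$$\Big(\sqrt{V_0/\alpha}+C_2\kappa^3(\varepsilon_0+\|\Delta\|)\Big)^2.$$

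## 4. Necessary Update Rates

We now show that the budget of Theorem 8 cannot be reduced by more than a constant factor at any distance s up to a fixed fraction of κ, however many shorter sweeps are added.

### 4.1 A Worst Case Example

The example uses the chain construction and the resisting oracle of Nemirovski and Yudin (1983). Arjevani and Shamir (2015) split such a chain between machines. We split it between actuation times, so that short sweeps cannot see both parts.

Fix integers P ≥ 6 and K, Λ ≥ 1, and let $\rho=\exp(-1/(8K))$ and $\omega=\exp(2/P)$. Let Φ be the Λ×Λ matrix with diagonal entries 1, subdiagonal entries −ρ and zeros elsewhere. Then ‖Φ‖ ≤ 2 and $\|\Phi^{-1}\|\le1/(1-\rho)\le16K$.

Call an index i *j-blocked* if (i−2Kj) mod 4K lies in {0,…,K−1}. Let $\Pi_j$ be the diagonal projection which deletes these indices. With $\psi_n=\min\{2^{\operatorname{dist}(n,P\mathbb Z)/2},\sqrt P\}$, define the 2P-periodic plant

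$$A_n=\omega\frac{\psi_{n+1}}{\psi_n}\,\mathrm{Id},\qquad B_{jP}=\Phi\Pi_j,\qquad B_n=0\ \text{ for } n\notin P\mathbb Z.\tag{21}$$

**Proposition 11.** The plant (21) belongs to $\mathcal S(2,C_0(P+K))$ for an absolute constant $C_0\ge1$.

**Proof:** We have $\|A_n\|\le\sqrt2\exp(1/3)<2$ and $\|B_n\|\le2$, so it remains to verify (4). The variable $\hat x(n)=x(n)/\psi_n$ obeys

$$\hat x(n+1)=\omega\hat x(n)+\big(B_nu(n)+w(n)\big)/\psi_{n+1}.\tag{22}$$

First let w be supported in (j−1)P ≤ n < jP. Start from zero and apply no control before time jP. Any P consecutive values of $\psi^{-2}$ add up to at most 4. Hence $|\hat x(n)|\le2\exp(2)\|w\|$ for n ≤ jP.

Put $b=\Phi^{-1}\hat x(jP)$. Choose a diagonal matrix χ with entries in [0,1] which equal 0 at the j-blocked indices and 1 at the (j+1)-blocked ones. These two sets are more than K apart, so consecutive entries can be chosen to differ by at most 1/K. Then ‖Φχ−χΦ‖ ≤ 1/K, and therefore

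$$|\Phi(\mathrm{Id}-\chi)b|\le17\,|\hat x(jP)|.$$

We apply the two controls

$$u(jP)=-\sqrt2\,\omega\chi b,\qquad u((j+1)P)=-\sqrt2\,\omega^{P+1}(\mathrm{Id}-\chi)b.$$

By (22), $\hat x(jP+i)=\omega^i\Phi(\mathrm{Id}-\chi)b$ for 1 ≤ i ≤ P, and the state vanishes afterwards. The response is supported in (j−1)P < n ≤ (j+1)P. Since $\psi\le\sqrt P$, it satisfies ‖x‖ ≤ CP‖w‖ and ‖u‖ ≤ CK‖w‖ with an absolute constant C.

A general w is a sum of such blocks. The responses are causal, and at most two of them overlap at any time. Superposition gives (4). ∎

**Theorem 12.** There is an absolute constant c ∈ (0,1) with the following property. Let L ≥ 2, and let a controller keep a budget with

$$\nu(s)\le c\kappa/s\qquad\text{for some integer }1\le s\le c\kappa.$$

Put P = max{s,6}. Then for each j ∈ ℕ there are a periodic plant in 𝒮(2,κ) and a unit vector x(0) such that, for w = 0,

$$|x(jP)|\ge\frac{\exp(j-n_0-1)}{\sqrt{8\kappa}}.$$

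The dimension of the plant grows at most linearly in j. In particular, the controller is not uniformly stabilizing.

**Proof:** Let $c=1/(24C_0)$ and $K=\lfloor\kappa/(2C_0)\rfloor$. Then K ≥ 6cκ, $C_0(P+K)\le\kappa$ and

$$\nu(P+1)\le\nu(s)\le K/P.$$

Put T = jP. Let Λ exceed by two the number of sweeps allowed before time T. Before that time, the controller submits at most $(4W(\nu)+1)(T+n_0)$ vectors, as arguments of products or as controls. Let d be Λ plus this number, rounded up.

For $U,V\in\mathbb R^{d\times\Lambda}$ with orthonormal columns, consider the plant $(VA_nV^\top,VB_nU^\top)$ built from (21). On the orthogonal complement of the range of V its dynamics are x(n+1) = w(n). So it belongs to 𝒮(2,κ) by Proposition 11.

*Step 1: choice of U and V.* We fix the columns while the controller runs. Each new column is chosen orthogonal to the earlier columns of its matrix and to all vectors submitted so far. The size of d permits this.

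Between sweeps, the columns $U_1,\dots,U_m$ and $V_1,\dots,V_{m+1}$ are fixed for some m. Initially m = 0 and $x(0)=V_1$. Call a sweep *advancing* if its horizon contains a stage iP such that m+1 is not i-blocked. In an advancing sweep we fix $U_{m+1}$ before the adjoint pass and $V_{m+2}$ after it, and then increase m by one.

Every answer is determined by the columns fixed at that moment:

- For products with $VA_kV^\top$ or its transpose, this holds because $A_k$ is a multiple of the identity.
- For a vector y submitted in an adjoint pass, $V^\top y$ and hence $\Phi^\top V^\top y$ are supported in {1,…,m+1}. The entry m+1 survives the projection only in an advancing sweep.
- For an input vector u in a forward pass, or an applied control, $U^\top u$ is supported in {1,…,m}. Hence $B_kU^\top u$ is supported in {1,…,m+1}.

By the first and third items, the measured states are determined as well. At time T we complete U and V by the same rule. Since the controller is deterministic, it reproduces this run on the resulting plant.

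*Step 2: the growth of m.* Divide the instants n < T into windows according to the value i = ⌈n/P⌉ ∈ {0,…,j}. In window i, a sweep of horizon at most P contains no actuated stage other than iP. So m can advance to an i-blocked index only in a sweep of horizon greater than P.

Among any 4K consecutive indices, K are i-blocked. A window with l such long sweeps therefore increases m by at most 4l+4K. In total there are at most $(T+n_0)K/P\le K(j+n_0)$ long sweeps. The final value of m thus satisfies

$$m\le4K(j+n_0)+4K(j+1)\le8K(j+n_0+1).$$

*Step 3: the growth of the state.* Let $y=(\rho^m,\rho^{m-1},\dots,1,0,\dots,0)^\top\in\mathbb R^\Lambda$. This vector is orthogonal to the first m columns of Φ, and $|y|^2\le1/(1-\rho^2)\le8K$. All applied controls act through these m columns. By (22) and $\psi_0=\psi_T=1$,

$$y^\top V^\top x(T)=\omega^T\rho^m=\exp\Big(2j-\frac m{8K}\Big)\ge\exp(j-n_0-1).$$

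The assertion follows from the Cauchy–Schwarz inequality and K ≤ κ. ∎

### 4.2 Single Level and Hierarchical MPC

We say that a controller has *r levels* if its horizons belong to a fixed set of r numbers. Let $W_r(L,\kappa)$ be the infimum of W(ν) over all budgets kept by a uniformly stabilizing controller with r levels. Let $W_\infty$ be the same infimum without restriction on the horizons.

**Conclusion 13.** For L ≥ 2, $\kappa\ge c^{-2}$ and r ∈ ℕ ∪ {∞} we have

$$W_r(L,\kappa)=\Theta\big(\kappa^{1+1/r}\min\{r,\ln\kappa\}\big),$$

with constants which depend only on L. The upper bound is attained by a controller satisfying (17).

**Proof:** For r = ∞, sum the bounds of Theorems 8 and 12 over s. Now let r be finite and put $N_0=0$.

For the upper bound, let $Y=C_1\kappa$ and $N_i=\lfloor Y^{i/r}\rfloor$ for 1 ≤ i ≤ r. Round each horizon used in Theorem 8 up to the next $N_i$. For $N_{i-1}<s\le N_i$, the number of sweeps per instant with horizon at least s is then at most

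$$\frac Y{N_{i-1}+1}\le\frac{Y^{1+1/r}}{N_i}.$$

Summation over s bounds the work by $Y^{1+1/r}\min\{r,1+\ln Y\}$.

For the lower bound, let a uniformly stabilizing controller with horizons $N_1<\dots<N_r$ keep ν. It also keeps the smaller budget which equals $\nu(N_i)$ on $(N_{i-1},N_i]$ and vanishes beyond $N_r$. Put X = ⌊cκ⌋. Theorem 12 gives $N_r\ge X$ and

$$\nu(N_i)>\frac{c\kappa}{N_{i-1}+1}\qquad\text{whenever }N_{i-1}<X.$$

The ratios $b_i=(\min\{N_i,X\}+1)/(\min\{N_{i-1},X\}+1)$ have product X+1 ≥ cκ. By the inequality of arithmetic and geometric means,

$$W(\nu)\ge c\kappa\sum_{i=1}^r(b_i-1)\ge c\kappa\,r\big((c\kappa)^{1/r}-1\big)\ge\tfrac12(c\kappa)^{1+1/r}\min\{r,\ln(c\kappa)\}.$$

The last step uses 1−exp(−t) ≥ min{1,t}/2. Since ln(cκ) ≥ (ln κ)/2, the assertion follows. ∎

One, two and three levels thus require work of order κ², κ^{3/2} and κ^{4/3}. About ln κ levels attain the minimum order κ ln κ.

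**Remark 14.** A single product with a matrix of stage n+s−1 can be regarded as a sweep of horizon s. Theorem 12 therefore also applies to deterministic controllers which address the stages of a bounded prediction horizon in any order. If each product is charged one unit, the case s = 1 shows that they need order κ products per sample. Algorithm 1 uses O(κ ln κ) products, so it is within a logarithmic factor of the optimum in this cost model as well.

## 5. Conclusions and Outlook

For deterministic matrix-free updates, the rate required at stage s of the horizon is of order κ/s. This law determines the optimal work for every number of levels, and it shows that a hierarchy saves a factor of order κ/ln κ over every single level scheme. The lower bound is a worst case statement over time varying plants of unbounded dimension. It does not restrict direct linear algebra for small plants.

Several questions remain open. The update steers the plant back to the nominal trajectory without reoptimizing the cost, and we claim optimality neither for the gain κ³ nor for the constants. The nonlinear result is local and excludes active inequality constraints. Natural next steps are the best gain attainable with work of order κ ln κ, and the rates required when the active set changes.
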